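# The Last Iterate of Weighted Random Walk Gradient Descent: A Tight Rate on Every Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—A token carries a model along a random walk on a graph, and every visited node takes one gradient step on its own convex loss. Ayache and El Rouayheb weight the walk by the local smoothness constants $L_i$. They prove a rate slower than $T^{-1/2}$ for the averaged model and obtain no rate for the last model. We show that, with linearly decaying steps, the last model has expected error $O(\tau\overline LR^2/T+R\sqrt{S/T})$. Here $\tau$ is the inverse spectral gap, $\overline L$ is the mean of the $L_i$, $R$ is the initial distance to an optimum, and $S$ measures the gradient noise along the walk at that optimum. The bound holds once $T/\tau$ exceeds a polylogarithmic threshold. It has a universal constant and contains no logarithm and no mixing time. For large $T$, we prove a matching lower bound for the lazy walk on every connected graph and for every choice of the $L_i$.**

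***Index Terms*—Markov chain SGD, last iterate, spectral gap, decentralized learning.**

## I. Introduction

Suppose that training data is spread over the nodes of a network that has no server. A simple way to learn from it is to pass one model from neighbor to neighbor, with each holder applying a gradient step. The nodes keep no state, and only the model travels.

Ayache and El Rouayheb [1] introduced Weighted Random Walk Gradient Descent (Weighted RWGD), which visits node $i$ with frequency proportional to its smoothness constant $L_i$. For steps $t^{-q}$ with $1/2<q<1$, their main result [1, Theorem 2] bounds the expected error of the averaged model by

$$O\big(T^{q-1}(d+\overline L^2d'+\tau d'')\big).$$

The constants $d,d',d''$ depend on the gradients at the optimum, the feasible set and the transition matrix, respectively. Their simulations suggest that the last model is at least as good, but they prove only that it converges [1, Remark 2].

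This paper determines the rate of the method. Our contributions are the following.

1) We prove the bound $O(\tau\overline LR^2/T+R\sqrt{S/T})$ for the last model (Theorem 1). It needs no strong convexity, bounded gradients or bounded domain. When the local losses share a minimizer, the rate is $\tau\overline LR^2/T$.
2) For the step sizes of [1], we show that the last model has error $O(R^2T^{q-1})$ plus a lower-order term (Theorem 2). This supplies the rate missing in [1, Remark 2].
3) We show that both terms of Theorem 1 are necessary on every graph, for every schedule of steps at most $2/\overline L$ and every averaging of the iterates (Theorem 3). On some graphs they are necessary for every algorithm fed by the walk (Theorem 4).

## II. Model

### A. Network model and problem formulation

The network is a connected undirected graph on $V=\{1,\dots,N\}$, with $N\ge2$. Node $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The task is to minimize

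$$f(w)=\frac1N\sum_{i=1}^Nf_i(w)$$

over a closed convex set $\mathcal W$, which may be unbounded. We assume that a minimizer $w^*\in\mathcal W$ exists and write $F(w)=f(w)-f(w^*)$.

### B. Existing algorithms

*Random walk SGD on convex losses:* The method goes back to [2]. For gradients bounded by $G$, Duchi et al. [3] bound the error of the averaged model by $GR\sqrt{t_{\rm mix}/T}$, up to logarithms, where $t_{\rm mix}$ is the mixing time. Further bounds for averaged models appear in [4]–[6]. Sun et al. [4] also prove convergence of the last model, without a rate.

*Random walk SGD under curvature assumptions:* Last-iterate rates are known when every local loss is strongly convex [7], [8]. These bounds involve only the noise at the optimum, and [8] states its bound in terms of the spectral gap. Under the Polyak–Łojasiewicz inequality, rates in terms of the mixing time are given in [7], [9], [10]. The role of the asymptotic variance in central limit theorems for SGD is studied in [11].

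*SGD with independent samples:* The rate $LR^2/T+\sigma R/\sqrt T$ for the averaged model goes back to [12]. Last-iterate versions, with noise $\sigma$ measured at the optimum, appear in [13]–[15]. Removing last-iterate logarithms through the step schedule is due to [16]. The linear schedule is analyzed in [17], [18], and for interpolating losses in [19].

*Other token methods:* One can add momentum and batching under stronger noise assumptions [20], or store vectors at the nodes [7], [21]. Guarantees of the second kind scale at least linearly with $N$, and they can be preferable when $T\gg N$.

*Drawbacks of the known guarantees:* For general convex losses sampled by a Markov chain, we know of no earlier last-iterate rate. The bounds above for averaged models do not improve to $1/T$ when the noise at the optimum vanishes. They also pay for the mixing time, which can exceed $\tau$ by a factor of order $\ln(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability. Theorem 1 removes all three limitations.

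## III. Algorithm

We use the Metropolis–Hastings walk of [1], whose target distribution comes from [22]. In one *hop* from $v$, the token proposes a uniformly random neighbor $u$. It moves there with probability

$$\min\Big\{1,\frac{L_u\deg(v)}{L_v\deg(u)}\Big\}$$

and otherwise stays at $v$. The *lazy* walk skips the proposal with probability $1/2$. In both versions, the transition matrix $P$ is reversible with respect to $\pi_i=L_i/(N\overline L)$, where $\overline L=\frac1N\sum_iL_i$. Put $h_i=(\overline L/L_i)f_i$, so that $f=\sum_i\pi_ih_i$.

**Algorithm 1** Weighted RWGD

> **Initialization:** any node, a model $w_0\in\mathcal W$, a warm-up length $r$.
> Make $r$ hops without updating, and call the node reached $v_0$.
> **for** $t=0$ **to** $T-1$ **do**
>   $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\gamma_t\nabla h_{v_t}(w_t)\big)$
>   Hop from $v_t$ to $v_{t+1}$.
> **end for**
> **Return:** $w_T$.

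**Remark 1.** *The factor $\overline L/L_i$ is used in the proof of [1, Theorem 2], although the pseudocode there omits it. Without it, the method would minimize $\sum_iL_if_i$.*

## IV. Convergence Analysis

**Assumption 1.** *Each $f_i$ is convex, with an $L_i$-Lipschitz gradient on $\mathbb R^d$, and $L_i>0$.*

**Assumption 2.** *The walk is aperiodic. This is automatic for the lazy walk.*

For $\varphi,\psi:V\to\mathbb R^d$, let $\langle\varphi,\psi\rangle_\pi=\sum_i\pi_i\langle\varphi(i),\psi(i)\rangle$. The matrix $P$ acts coordinatewise and is self-adjoint for this product. With its eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, define

$$\lambda=\max\{|\lambda_2|,|\lambda_N|\},\qquad\tau=\frac1{1-\lambda},\qquad\Lambda=\ln\frac T{\pi_{\min}},\qquad r=\lceil\tau\Lambda\rceil.$$

The quantity $1/\ln(1/\lambda_k^*)$ of [1] lies between $\tau$ and $2\tau$.

The noise at the optimum is $\xi(i)=\nabla h_i(w^*)-\nabla f(w^*)$, which has mean zero under $\pi$. Set

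$$\sigma^2=\|\xi\|_\pi^2,\qquad\sigma_P^2=\sum_{k\ge0}\langle\xi,P^k\xi\rangle_\pi,\qquad S=\begin{cases}\sigma_P^2&\text{if }\mathcal W=\mathbb R^d,\\ \tau\sigma^2&\text{otherwise.}\end{cases}$$

Expanding in eigenfunctions gives $\sigma^2/2\le\sigma_P^2\le\tau\sigma^2$. The asymptotic variance of $\xi$ along the walk is $2\sigma_P^2-\sigma^2$.

Assumptions 1 and 2 are in force throughout. The letters $c$ and $C$ denote positive universal constants.

**Theorem 1** (Rate of the last model)**.** *Let $\|w_0-w^*\|\le R$ and $T\ge C\tau\Lambda^4$. Run Algorithm 1 with $\gamma_t=\gamma(1-t/T)$, where $0<\gamma\le c/(\tau\overline L)$. Then*

$$\mathbb EF(w_T)\le C\Big(\frac{R^2}{\gamma T}+\gamma S\Big).$$

*In particular, $\gamma=\min\{c/(\tau\overline L),\,R/\sqrt{ST}\}$ gives*

$$\mathbb EF(w_T)\le C\Big(\frac{\tau\overline LR^2}T+R\sqrt{\frac ST}\Big).\tag{1}$$

The next result keeps the step sizes of [1] and needs no tuning.

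**Theorem 2** (Polynomial steps)**.** *Let $\mathcal W$ have diameter at most $R$. Run Algorithm 1 without warm-up and with $\gamma_t=(t+1)^{-q}$, where $0<q<1$. Whenever $T\ge C\tau\Lambda^2$ and $T^q\ge C\tau\overline L\Lambda^2$,*

$$\mathbb EF(w_T)\le C\Big(\frac{R^2}{T^{1-q}}+\frac{\tau\sigma^2\Lambda^2}{T^q}\Big).$$

For $q>1/2$, the leading term depends on neither the graph nor the $L_i$.

**Theorem 3** (Tightness on every graph)**.** *Fix the graph and the $L_i$, and suppose that $P$ has no negative eigenvalue, as is the case for the lazy walk. Fix $R>0$, a mean-zero function $\xi:V\to\mathbb R^d$, and*

$$T\ge\max\{4\tau/\pi_{\min},\ \sigma_P^2/(\overline LR)^2\}.$$

*There are quadratic losses on $\mathcal W=\mathbb R^{d+2}$ that satisfy Assumption 1 and have noise $(\xi,0,0)$, and a point $w_0$ with $\|w_0-w^*\|=R$, with the following property. If $v_0\sim\pi$, then for all deterministic steps $\gamma_t\in[0,2/\overline L]$ and every deterministic convex combination $\widetilde w$ of $w_0,\dots,w_T$,*

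$$\mathbb EF(\widetilde w)\ge\max\Big\{\frac{\tau\overline LR^2}{256\,T},\ \frac{\sigma_PR}{\sqrt{32T}}\Big\}.$$

Starting with the warm-up instead of $v_0\sim\pi$ changes this bound by at most a factor 2, by (2) below. So without constraints, (1) is tight for each graph and each noise profile.

With constraints, (1) is tight for each graph and each value of $\sigma$. Indeed, take $\xi$ along an eigenfunction of $\lambda_2$, so that $\sigma_P^2=\tau\sigma^2$. Then take for $\mathcal W$ a ball so large that the projection never acts.

**Theorem 4** (Arbitrary algorithms)**.** *Fix an integer $k\ge2$, numbers $\overline L,R>0$ and $\sigma_0\ge0$, and $T\ge k\max\{1,\sigma_0^2/(\overline LR)^2\}$. There is a graph, with all $L_i=\overline L$, whose lazy walk has $k\le\tau\le2k$ and has the following property. For every rule that outputs $\widetilde w$ after reading the losses of the nodes met in $T$ hops, some losses with $\|w^*\|\le R$ and $\sigma\le\sigma_0$ give*

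$$\mathbb EF(\widetilde w)\ge\max\Big\{\frac{k\overline LR^2}{16T},\ \frac{\sigma_0R}8\sqrt{\frac kT}\Big\}.$$

**Remark 2.** *The proofs of Theorems 1 and 2 remain valid if $\lambda$ is replaced by any larger number below 1, so an upper bound on $\tau$ suffices for tuning. They also apply to any irreducible, aperiodic, reversible walk, with $h_i=f_i/(N\pi_i)$ and with $\max_iL_i/(N\pi_i)$ in place of $\overline L$. We do not claim that the threshold $\tau\Lambda^4$ is optimal.*

## V. Technical proofs

The usual treatment of Markov sampling replaces $w_t$ by the model from one mixing time earlier and pays for the whole displacement in between [3], [4], [7]. We instead compare $w_t$ with its *prediction* from the distant past. Convexity then reduces the sampling bias to covariances, which decay like $\lambda^k$ from the first step on. This is Lemma 9, the main new ingredient. We combine it with the suffix-averaging argument of Shamir and Zhang [23].

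Write $L=\overline L$, $n_t=T-t$ and $\mathcal F_t=\sigma(w_0,v_0,\dots,v_t)$. A reversible chain satisfies $|P^k(i,j)/\pi_j-1|\le\lambda^k/\pi_{\min}$ [24, Section 12.2]. Hence

$$|P^k(i,j)-\pi_j|\le\pi_j/T\quad\text{and}\quad\lambda^k\le1/T\qquad\text{for }k\ge r.\tag{2}$$

Theorems 1 and 2 will follow from one proposition.

**Condition 1.** *For $0\le t<T$, the steps $\gamma_t$ are positive and nonincreasing, and $\gamma_t/n_t$ is nondecreasing.*

**Proposition 5.** *There is a universal $c_0\in(0,1/8]$ with the following property. Let $m=\lceil r^2/(c_0\tau)\rceil$, let $T\ge8m$, and assume Condition 1. Suppose that*

$$\eta:=\sum_{t<T}\frac{\gamma_t}{n_t}+\frac m\tau\gamma_{T-m}\le\frac{c_0}{\tau L}.$$

*Let the law of $v_0$ lie between $\pi/2$ and $2\pi$, and let $v_{t+1}\sim P(v_t,\cdot)$ given $\mathcal F_t$. Let $w_0\in\mathcal W$, which may be correlated with $v_0$, satisfy $\mathbb E\|w_0-w^*\|^2\le R^2$. Then*

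$$\mathbb EF(w_T)\le CU,\qquad\text{where }U=\frac{R^2}{\gamma_0T}+\eta S.$$

### Notation and lemmas

We work under the hypotheses of Proposition 5. The symbol $\lesssim$ hides a universal constant. Until Proposition 5 is proved, these constants do not depend on $c_0$.

Reweighting the law of $v_0$ to $\pi$ changes expectations of nonnegative variables by at most a factor 2. We therefore assume that the walk is stationary. Since $r\ge\tau$, we have $m\ge8r$, $m\ge r^2/\tau$ and $\tau/m\le c_0$.

Define

$$D_i(w)=h_i(w)-h_i(w^*)-\langle\nabla h_i(w^*),w-w^*\rangle,\qquad\ell(w)=\langle\nabla f(w^*),w-w^*\rangle.$$

Put $D=\sum_i\pi_iD_i$ and $F_i=D_i+\ell$. Then $D_i\ge0$ everywhere, $\ell\ge0$ on $\mathcal W$, and $F=\sum_i\pi_iF_i=D+\ell$. Since $D_i$ is nonnegative and $L$-smooth,

$$\|\nabla D_i(x)\|^2\le2LD_i(x),\qquad D_i(x)\le2D_i(y)+L\|x-y\|^2.\tag{3}$$

Let $a_t=\mathbb EF_{v_t}(w_t)$ be the loss seen by the token, and let $\ell_t=\mathbb E\ell(w_t)$. Then $0\le\ell_t\le a_t$.

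Let $\Gamma_t=\sum_{j=t}^{T-1}\gamma_j$. Condition 1 gives, for $s\le t<T$,

$$\gamma_t\le\gamma_s\le\gamma_t\frac{n_s}{n_t},\qquad\frac{\gamma_tn_t}2\le\Gamma_t\le\gamma_tn_t,\qquad\gamma_0\le\eta.\tag{4}$$

For a sequence $x_t$, write $\hat x_t=\Gamma_t^{-1}\sum_{j=t}^{T-1}\gamma_jx_j$ for its suffix average. For $t\le T-2$,

$$\hat x_{t+1}-\hat x_t=\theta_t(\hat x_t-x_t),\qquad\theta_t=\frac{\gamma_t}{\Gamma_{t+1}}\in\Big[\frac1{n_t},\frac4{n_t}\Big].\tag{5}$$

Set $\Delta_t=w_{t+1}-w_t$ and $g_t=\nabla D_{v_t}(w_t)+\xi(v_t)$. Both are $\mathcal F_t$-measurable, and $\nabla h_{v_t}(w_t)=g_t+\nabla f(w^*)$. For $z\in\mathcal W$, the optimality condition of the projection gives

$$2\gamma_t\langle\nabla h_{v_t}(w_t),w_{t+1}-z\rangle\le\|w_t-z\|^2-\|w_{t+1}-z\|^2-\|\Delta_t\|^2.$$

Using $-2\gamma_t\langle g_t,\Delta_t\rangle-\|\Delta_t\|^2\le\gamma_t^2\|g_t\|^2$, we obtain

$$2\gamma_t\big[\langle g_t,w_t-z\rangle+\ell(w_{t+1})-\ell(z)\big]\le\|w_t-z\|^2-\|w_{t+1}-z\|^2+\gamma_t^2\|g_t\|^2.\tag{6}$$

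By (3),

$$\mathbb E\|g_t\|^2\le4L\,\mathbb ED_{v_t}(w_t)+2\sigma^2\le4La_t+2\sigma^2.\tag{7}$$

To treat both definitions of $S$ together, let $\chi=\xi$ if $\mathcal W=\mathbb R^d$ and $\chi=0$ otherwise. Define $\rho_t$ and $e_t$ by

$$\Delta_t=-\gamma_t\chi(v_t)+\rho_t,\qquad e_t=\frac\tau{\gamma_t}\mathbb E\|\rho_t\|^2.$$

**Lemma 6** (Monotone sums)**.** *Let $\alpha_k\in[0,\alpha]$ be monotone on a finite interval of nonnegative integers, and let $\psi=\sum_k\alpha_kP^k\xi$. Then $\|\psi\|_\pi\le2\alpha\sqrt{\tau S}$ and $|\langle\psi,\xi\rangle_\pi|\le2\alpha S$.*

*Proof.* For $|x|\le\lambda$, the sum of $x^k$ over any interval is at most $2/(1-x)$ in absolute value. The sequence $(\alpha_k)$ is a nonnegative combination of indicators of intervals, with total weight at most $\alpha$. Hence $|\sum_k\alpha_kx^k|\le2\alpha/(1-x)$.

Let $\xi_x$ be the component of $\xi$ in the eigenspace of $x$. Both claims follow from $\sum_x\|\xi_x\|_\pi^2/(1-x)=\sigma_P^2\le S$ and $1/(1-x)\le\tau$. ■

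**Lemma 7** (Movement)**.** *For $s<T$ and $s\le t\le T$,*

$$e_s\le4\tau L\gamma_sa_s+2\gamma_sS+2\tau(\ell_s-\ell_{s+1}),\tag{8}$$

$$\hat e_s\lesssim\tau L\gamma_s\hat a_s+\gamma_sS+\tau\ell_s/n_s,\tag{9}$$

$$\mathbb E\|w_t-w_s\|^2\lesssim(t-s)\Big(\gamma_s^2S+\frac1\tau\sum_{j=s}^{t-1}\gamma_je_j\Big).\tag{10}$$

*Proof.* If $\mathcal W=\mathbb R^d$, then $\ell=0$ and $\rho_s=-\gamma_s\nabla D_{v_s}(w_s)$, so (3) gives (8). Otherwise $\rho_s=\Delta_s$ and $S=\tau\sigma^2$. In that case (8) follows from (6) with $z=w_s$, together with (7).

Since the steps are nonincreasing and $\ell_j\ge0$, summation by parts gives

$$\sum_{j=s}^{T-1}\gamma_j(\ell_j-\ell_{j+1})\le\gamma_s\ell_s.\tag{11}$$

Averaging (8) and using (4) and (11) proves (9).

By stationarity and Lemma 6,

$$\mathbb E\Big\|\sum_{j=s}^{t-1}\gamma_j\xi(v_j)\Big\|^2\le2\sum_{i=s}^{t-1}\gamma_i\Big\langle\xi,\sum_{j=i}^{t-1}\gamma_jP^{j-i}\xi\Big\rangle_\pi\le4(t-s)\gamma_s^2S.$$

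Adding the Cauchy–Schwarz bound for $\sum_j\rho_j$ proves (10). ■

**Lemma 8** (Suffix regret)**.** *Let $s\le T-m$. Let $z\in\mathcal W$ be square integrable and $\mathcal F_s$-measurable, with $\mathbb EF_{v_j}(z)\le\beta$ for all $j\ge s$. Then*

$$\hat a_s-\beta\lesssim\frac{\mathbb E\|w_s-z\|^2}{\Gamma_s}+\tau L\gamma_s\hat a_s+\gamma_sS+\frac{\tau\ell_s}{n_s}.$$

*Proof.* All sums end at $T-1$. By convexity,

$$\langle g_j,w_j-z\rangle\ge D_{v_j}(w_j)-D_{v_j}(z)+\langle\xi(v_j),w_j-z\rangle.$$

Sum (6) over $j\ge s$, and use (7) and (11):

$$\Gamma_s(\hat a_s-\beta)\le\tfrac12\mathbb E\|w_s-z\|^2+\gamma_s\ell_s+\sum_{j\ge s}\gamma_j^2(2La_j+\sigma^2)+|X|,$$

where $X=\sum_{j\ge s}\gamma_j\mathbb E\langle\xi(v_j),w_j-z\rangle$.

Write $w_j-z=(w_s-z)+\sum_{s\le i<j}\Delta_i$. The Markov property gives

$$X=\mathbb E\Big\langle\sum_{j\ge s}\gamma_jP^{j-s}\xi(v_s),\,w_s-z\Big\rangle+\sum_{i\ge s}\mathbb E\Big\langle\sum_{j>i}\gamma_jP^{j-i}\xi(v_i),\,\rho_i-\gamma_i\chi(v_i)\Big\rangle.$$

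By Lemma 6, Cauchy–Schwarz and $2xy\le x^2+y^2$,

$$|X|\le\mathbb E\|w_s-z\|^2+\tau\gamma_s^2S+\sum_{i\ge s}\big(3\gamma_i^2S+\gamma_ie_i\big).$$

Divide by $\Gamma_s$, and use (4), (9), $\sigma^2\le2S$ and $1\le\tau\le n_s$. ■

The next lemma turns a small loss at the *current node* into a small *global* loss at a nearby point. For $t\ge2r$, let

$$\bar e_t=\sum_{k=1}^{2r}\Big(\frac{\lambda^k}\tau+\frac1r\Big)e_{t-k},\qquad B_t=\gamma_tS+\bar e_t.$$

The weights in $\bar e_t$ sum to at most 3.

**Lemma 9** (Prediction)**.** *Let $2r\le t\le T-m$, $u=\mathbb E[w_t\mid\mathcal F_{t-2r}]$ and $b=\mathbb EF(u)$. Then $u\in\mathcal W$, and*

$$\mathbb E\|w_t-u\|^2\lesssim\Gamma_tB_t,\qquad\Big(1-\frac1T-\tau L\gamma_t\Big)b\le a_t+CB_t.$$

*Proof.* We have $u\in\mathcal W$ because $\mathcal W$ is closed and convex. Put $s=t-2r$. By (4), $\gamma_s\le2\gamma_t$. For $s\le j\le t$, inequality (10) and $n_t\ge r^2/\tau\ge r$ give

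$$\mathbb E\|w_j-w_s\|^2\lesssim\gamma_t\Big(r\gamma_tS+\frac{r^2}\tau\bar e_t\Big)\lesssim\Gamma_tB_t.$$

By Jensen's inequality, the same bound holds for $\mathbb E\|u-w_s\|^2$. Therefore

$$\mathbb E\|w_j-u\|^2\lesssim\Gamma_tB_t\qquad(s\le j\le t),\tag{12}$$

which includes the first claim.

Let $\zeta(i)=\nabla D_i(u)-\nabla D(u)$. This random function is $\mathcal F_s$-measurable and has mean zero under $\pi$. By (3), $\mathbb E\|\zeta\|_\pi^2\le2Lb$. Moreover, $\nabla F_i(u)=\nabla f(u)+\zeta(i)$, and the choice of $u$ gives $\mathbb E\langle\nabla f(u),w_t-u\rangle=0$. Convexity of $F_{v_t}$, the inequality $F_i(u)\ge0$ and (2) now yield

$$a_t\ge(1-1/T)\,b+\mathbb E\langle\zeta(v_t),w_t-u\rangle.\tag{13}$$

By the Markov property, the last expectation equals $I_1+I_2-I_3$, where

$$I_1=\mathbb E\langle P^r\zeta(v_{t-r}),w_{t-r}-u\rangle,\qquad I_2=\sum_{k=1}^r\mathbb E\langle P^k\zeta(v_{t-k}),\rho_{t-k}\rangle,$$

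$$I_3=\sum_{k=1}^r\gamma_{t-k}\,\mathbb E\langle P^k\zeta(v_{t-k}),\chi(v_{t-k})\rangle.$$

For $k\le r$, at least $r$ hops separate the times $s$ and $t-k$. So (2) applies to the law of $v_{t-k}$ given $\mathcal F_s$, and

$$\mathbb E\|P^k\zeta(v_{t-k})\|^2\le2\,\mathbb E\|P^k\zeta\|_\pi^2\le4\lambda^{2k}Lb.$$

Combining this with (12), $\lambda^r\le1/T$ and $\Gamma_t\le T\gamma_t$ gives $|I_1|\lesssim\sqrt{L\gamma_tbB_t}$.

Two applications of Cauchy–Schwarz, with $\sum_k\lambda^k\le\tau$, give

$$|I_2|\lesssim\sqrt{L\gamma_tb}\,\sum_{k=1}^r\lambda^k\sqrt{e_{t-k}/\tau}\le\sqrt{\tau L\gamma_tb\,\bar e_t}.$$

In $I_3$, replace the conditional law of each $v_{t-k}$ given $\mathcal F_s$ by $\pi$. By (2), the total change is at most

$$(2r\gamma_t/T)\,\sigma\,\mathbb E\|\zeta\|_\pi\lesssim\gamma_t\sqrt{LbS}.$$

By self-adjointness, the new sum equals $\mathbb E\langle\zeta,\sum_{k=1}^r\gamma_{t-k}P^k\chi\rangle_\pi$. By Lemma 6, its absolute value is $\lesssim\gamma_t\sqrt{\tau LbS}$.

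Altogether,

$$|I_1|+|I_2|+|I_3|\le C\sqrt{\tau L\gamma_tb\cdot B_t}\le\tau L\gamma_tb+C^2B_t/4.$$

Substituting this in (13) proves the second claim. ■

### Proof of Proposition 5

*Step 1: the first suffix averages.* We claim that some $t_0\le\lceil\tau\rceil$ satisfies

$$\mathbb E\|w_{t_0}-w^*\|^2+\tau\gamma_0\ell_{t_0}\lesssim R^2+\tau\gamma_0^2S.\tag{14}$$

If $\mathcal W=\mathbb R^d$, take $t_0=0$. Otherwise let $d_j=\mathbb E\|w_j-w^*\|^2$. Apply (6) with $z=w^*$ and the first bound in (7). The terms in $D_{v_j}(w_j)$ can be dropped because $L\gamma_j\le1/2$. This leaves

$$d_{j+1}+2\gamma_j\ell_{j+1}\le d_j+2\gamma_j\sigma\sqrt{d_j}+2\gamma_j^2\sigma^2\le(1+1/\tau)d_j+3\gamma_0^2S.$$

Iterating $\lceil\tau\rceil\le2\tau$ times shows that both $\max_{j\le\lceil\tau\rceil}d_j$ and $\sum_{j<\lceil\tau\rceil}\gamma_j\ell_{j+1}$ are $\lesssim R^2+\tau\gamma_0^2S$. In this range $\gamma_j\ge\gamma_0/2$, so the index with the smallest $\ell_{j+1}$ gives (14).

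By (14), $\tau\ell_{t_0}/T\lesssim U$. Lemma 8 with $z=w^*$ and $\beta=0$ then gives $\hat a_{t_0}\lesssim U+c_0\hat a_{t_0}$. For small $c_0$, it follows that $\hat a_{t_0}\lesssim U$.

Let $t_1=t_0+2r\le m$. Since $a_j\ge0$, (4) gives

$$\hat a_t\le(\Gamma_{t_0}/\Gamma_t)\,\hat a_{t_0}\lesssim U\qquad(t_0\le t\le t_1).\tag{15}$$

*Step 2: all suffix averages up to $K=T-m$.* Let $M=\max_{t_0\le t\le K}\hat a_t$ and $\delta_t=\tau L\gamma_t+\tau/n_t$. For $t\le K$, we have $1/T+\tau L\gamma_t\le\delta_t\le2c_0\le1/4$.

Fix $t_1\le t<K$, and apply Lemma 8 with $s=t$ and with $z=u$ from Lemma 9. By (2), we may take $\beta=(1+1/T)b$. Lemma 9 gives $\beta\le(1+3\delta_t)a_t+CB_t$. Since $\ell_t\le a_t$, we obtain $\hat a_t-a_t\lesssim\delta_t(a_t+\hat a_t)+B_t$. The left side is positive only when $a_t<\hat a_t\le M$, so

$$(\hat a_t-a_t)_+\lesssim\delta_tM+\gamma_tS+\bar e_t.$$

Insert this in (5) and sum over $t$. We use (15), the bound $\sum_{t<K}\delta_t/n_t\le\tau L\eta+\tau/m\le2c_0$, and the fact that $n_{t-k}\le2n_t$ for $k\le2r$. The result is

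$$M\lesssim U+c_0M+\sum_{j=t_0}^{K-1}\frac{e_j}{n_j}.\tag{16}$$

Next, apply (5) to the sequence $e$, and then use (9):

$$\sum_{j=t_0}^{K-1}\frac{e_j}{n_j}\le\sum_{j=t_0}^{K-1}\theta_je_j=\hat e_{t_0}-\hat e_K+\sum_{j=t_0}^{K-1}\theta_j\hat e_j\lesssim U+c_0M+\tau\sum_{j=t_0}^{K-1}\frac{a_j}{n_j^2}.\tag{17}$$

To bound the last sum, let $p_j=1/(\gamma_jn_j^2)$ for $t_0\le j\le K$, and $p_j=p_K$ for $K<j<T$. This sequence is nondecreasing. It is therefore a nonnegative combination of indicators of suffixes that start in $[t_0,K]$. On each such suffix, the $\gamma$-weighted average of $a$ is at most $M$. Hence

$$\sum_{j=t_0}^{K-1}\frac{a_j}{n_j^2}\le\sum_{j=t_0}^{T-1}p_j\gamma_ja_j\le M\sum_{j=t_0}^{T-1}p_j\gamma_j\le\frac{2M}m.$$

Since $\tau/m\le c_0$, inequalities (16) and (17) give $M\lesssim U+c_0M$. The number $M$ is finite, so a small universal $c_0$ yields $M\lesssim U$.

*Step 3: the last model.* Because $\hat a_K\le M$, some $j\in[K,T)$ has $a_j\le M$. Because $\hat a_{T-3m}\le M$, (4) shows that some $s\in[T-3m,T-2m)$ has $a_s\le5M$.

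By (4) and the definition of $\eta$, we have $m\gamma_s\le3m\gamma_K\le3\tau\eta$. In particular, $Lm\gamma_s\le1$. Then (9) gives $\hat e_s\lesssim\tau U/m$, and (10) gives

$$L\,\mathbb E\|w_t-w_s\|^2\lesssim Lm\gamma_s\Big(\gamma_sS+\frac m\tau\hat e_s\Big)\lesssim U\qquad(s\le t\le T).$$

Use (3), then (2) with $j-s\ge r$, and then (3) again:

$$\mathbb ED(w_T)\lesssim\mathbb ED(w_s)+U\lesssim\mathbb ED_{v_j}(w_s)+U\lesssim a_j+U\lesssim U.$$

Finally, sum (8) from $s$ to $T-1$ and use $e_t\ge0$. Since $\Gamma_s\le3m\gamma_s\le9\tau\eta$,

$$\ell_T\le a_s+2L\Gamma_sM+\Gamma_sS/\tau\lesssim U.$$

As $F=D+\ell$, the proposition follows. ■

### Proof of Theorem 1

By (2), the law of $v_0$ after the warm-up lies between $\pi/2$ and $2\pi$. The steps satisfy Condition 1, with $\gamma_t/n_t=\gamma/T$.

Since $c_0$ is now fixed, $m=O(\tau\Lambda^2)$. For $C$ large, the hypothesis on $T$ therefore gives $T\ge m^2/\tau\ge8m$. Hence $\eta=\gamma+\gamma m^2/(\tau T)\le2\gamma$. Proposition 5 applies with $c=c_0/2$. ■

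### Proof of Theorem 2

Apply Proposition 5 to the last $T'=\lfloor T/2\rfloor$ steps. The corresponding $m$ is $O(\tau\Lambda^2)$, so $T'\ge8m$. By (2), the node at time $T-T'$ has a law between $\pi/2$ and $2\pi$. The model at that time is within distance $R$ of $w^*$.

Condition 1 holds because $(t+1)^{-q}/(T-t)$ is increasing for $T/2\le t<T$. The first of these steps has order $T^{-q}$, and $\eta=O(T^{-q}\Lambda^2)$. The second hypothesis on $T$ ensures $\tau L\eta\le c_0$, and the bound follows. ■

### Proof of Theorem 3

We build one instance for each term and use the one whose bound is larger. In both, we specify $L$-smooth functions $h_i$, put $f_i=(L_i/L)h_i$, and have $w^*=0$.

*The term in $1/T$.* Let $P\phi=\lambda\phi$, where $\phi$ is real-valued with mean zero and $\|\phi\|_\pi=1$. Let $\omega=\frac12\sqrt{\tau/T}$. The hypothesis on $T$ gives $\omega\le1/4$ and $\omega|\phi(i)|\le1$. On the last two coordinates, take

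$$h_i(x,y)=\frac L4\big(x-\omega\phi(i)y\big)^2,\qquad(x_0,y_0)=(0,R).$$

On the first $d$ coordinates, start at 0 and add the linear function with gradient $\xi(i)$. This affects neither $f$ nor $(x_t,y_t)$. We have $F=\frac L4(x^2+\omega^2y^2)$.

The Hessian $A_i$ in $(x,y)$ satisfies $0\preceq A_i\preceq LI$. It annihilates the vector $\nu(i)=(\omega\phi(i),1)$. Define

$$J_t(i)=\mathbb E[(x_t,y_t)\mid v_t=i],\qquad J'_t(i)=(I-\gamma_tA_i)J_t(i).$$

Reversibility gives $J_{t+1}=PJ'_t$, and $\gamma_t\le2/L$ gives $\|J'_t\|_\pi\le\|J_t\|_\pi$. Let $\alpha_t=\langle(\phi,0),J'_t\rangle_\pi$. Then

$$\|J_{t+1}\|_\pi^2\le\|J'_t\|_\pi^2-(1-\lambda^2)\alpha_t^2\le\|J_t\|_\pi^2-\alpha_t^2/\tau.$$

Thus $\|J_t\|_\pi\le R$ and $\sum_t\alpha_t^2\le\tau R^2$.

Since $P\nu=\nu-(\omega/\tau)(\phi,0)$ and $A_i\nu(i)=0$,

$$\langle\nu,J_{t+1}\rangle_\pi=\langle\nu,J_t\rangle_\pi-\omega\alpha_t/\tau.$$

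By Cauchy–Schwarz, $\langle\nu,J_t\rangle_\pi\ge R-\omega R\sqrt{T/\tau}=R/2$ for all $t\le T$. Hence $\mathbb Ey_t\ge R/2-\omega R\ge R/4$. This bound passes to convex combinations, and Jensen's inequality gives

$$\mathbb EF(\widetilde w)\ge\frac{L\omega^2R^2}{64}=\frac{\tau LR^2}{256\,T}.$$

*The term in $1/\sqrt T$.* Assume $\xi\ne0$, and let $\mu=\sigma_P/(R\sqrt{2T})\le L$. Pad $\xi$ with two zeros. Take $h_i(w)=\frac\mu2\|w\|^2+\langle\xi(i),w\rangle$ and any $w_0$ of norm $R$. Each update is an affine combination of $w_t$ and $-\xi(v_t)/\mu$. Therefore

$$\widetilde w=pw_0-\mu^{-1}\sum_{t<T}\beta_t\xi(v_t),$$

with deterministic coefficients that satisfy $p+\sum_t\beta_t=1$.

For $x\in[0,\lambda]$, the matrix $H=(x^{|s-t|})_{0\le s,t<T}$ is positive semidefinite. The vector $z=(1,1-x,\dots,1-x,1)$ satisfies $Hz=(1+x)\mathbf 1$. Cauchy–Schwarz for the form $H$, together with $T(1-x)\ge1$, gives

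$$\beta^\top H\beta\ge\frac{(1+x)(1-p)^2}{T(1-x)+2x}\ge\frac{(1-p)^2}{2T(1-x)}.$$

Summing over the eigenspaces of $P$,

$$\mathbb E\|\widetilde w\|^2\ge p^2R^2+\frac{(1-p)^2\sigma_P^2}{2T\mu^2}=\big(p^2+(1-p)^2\big)R^2\ge\frac{R^2}2.$$

Hence $\mathbb EF(\widetilde w)\ge\mu R^2/4=\sigma_PR/\sqrt{32T}$. ■

### Proof of Theorem 4

We use two standard devices: a chain that repeats its samples, as in [3], and losses that hide independent signs.

Let $n=\lceil2+T/k\rceil\le4T/k$. Take the Cartesian product of the complete graphs on $n$ and on $1+(k-1)(n-1)$ vertices. It is regular of degree $k(n-1)$, and its lazy walk has $\tau=2k(n-1)/n\in[k,2k]$.

Call the first coordinate of a node its class. Each hop changes the class with probability $1/(2k)$. So the expected number of classes seen is at most $1+T/(2k)\le n/2$.

Draw independent uniform signs $s_1,\dots,s_n$. Give every node of class $j$ a loss on $\mathbb R^n$ from one of the two families

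$$\frac L2\Big(w^{(j)}-\frac{s_jR}{\sqrt n}\Big)^2\qquad\text{or}\qquad\frac\mu2\|w\|^2-\sigma_0s_jw^{(j)},\quad\text{where }\mu=\frac{\sigma_0}{R\sqrt n}\le L.$$

In both cases $w^*=(R/\sqrt n)(s_1,\dots,s_n)$ is a minimizer and $\sigma\le\sigma_0$. The errors are $\frac L{2n}\|w-w^*\|^2$ and $\frac\mu2\|w-w^*\|^2$, respectively.

Given the walk, the signs of the unseen classes are independent of $\widetilde w$. Hence $\mathbb E\|\widetilde w-w^*\|^2\ge R^2/2$. The expected errors are thus at least $LR^2/(4n)$ and $\sigma_0R/(4\sqrt n)$. Choose the family with the larger bound, and then the worst signs. ■

## VI. Examples

We report no simulations. Instead, we evaluate the bounds in settings like those simulated in [1].

*Consistent least squares.* In the experiments of [1], the labels are $y_i=x_i^\top w^*$, so $\xi=0$. Theorem 1 gives error $O(\tau\overline LR^2/T)$ for the last model, whereas the bound of [1] decays more slowly than $T^{-1/2}$.

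*Expanders.* On a regular bounded-degree expander with equal $L_i$, the lazy walk has $\tau=O(1)$, while its mixing time has order $\ln N$. After a number of hops polylogarithmic in $N$, (1) matches the rate for independent sampling, with no dependence on $N$.

*Communities.* Weakly linked communities make $\tau$ large. Suppose that $\mathcal W=\mathbb R^d$ and that $\xi$ lies in the eigenspaces with eigenvalue at most $3/4$. Then $S\le4\sigma^2$, and the bottleneck affects only the $1/T$ term of (1).

*Weighted versus uniform sampling.* Take the lazy walks on a three-node path with $(L_1,L_2,L_3)=(Q,1,Q)$, where $Q\ge1$, and let $\xi=0$. The weighted walk has the eigenfunction $(1,0,-1)$ with eigenvalue $1-1/(4Q)$. By Theorem 3, its worst-case error for large $T$ is $\Omega(Q^2R^2/T)$. By Remark 2, the walk with uniform target has error $O(QR^2/T)$. Weighting can therefore lose an unbounded factor, which gives a quantitative form of the entrapment effect described in [8].
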